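# Optimal use of nested Monte Carlo in distribution-free upper bounds for Bermudan options

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study upper confidence bounds for the price of a Bermudan option with bounded payoff which are valid for every Markov model. They may use any number of independent paths, but only $m$ nested samples in total. For each model with atomless initial and transition laws in which foresight has positive value, we show that the smallest achievable excess over the price is of order $G(1/m)$. Here $G(\eta)$ is the value to the holder of $\eta$ units of $\chi^2$-information about each next step. A single estimate attains this order in all these models as the number of paths tends to infinity. Under additional conditions on the exercise boundary, which hold for the Black–Scholes put with positive interest rate, the optimal excess at confidence level $1-\alpha$ is asymptotically $\frac{\kappa}{4}\log(1/\alpha)\,\frac{\log m}{m}$, with an explicit constant $\kappa$. Combined with consistent regression estimates, the method is consistent whenever the total number of nested samples tends to infinity, however slowly.

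*AMS classification:* Primary 91G60, 60G40; secondary 65C05, 62G15.

*Key words and phrases:* Bermudan options, dual method, instance optimality, nested Monte Carlo, nonparametric regression, random walk.

## 1 Introduction

Let $X_1,\dots,X_T$, $T\ge2$, be an $\mathbb R^d$-valued Markov process with natural filtration $(\mathcal F_t)$. We call its initial law together with its transition kernels $P_t(x,\cdot)$ the *model* $P$. Let $f_t:\mathbb R^d\to[0,1]$ be given measurable discounted payoff functions and put $Z_t=f_t(X_t)$. The price of the Bermudan option is

$$V=V(P)=\sup_\tau \mathbf E Z_\tau ,$$

where $\tau$ runs over the stopping times with values in $\{1,\dots,T\}$. It equals $\mathbf Ev_1(X_1)$, where $v_T=f_T$, $v_t=\max\{f_t,q_t\}$, and $q_t(x)=\int v_{t+1}\,dP_t(x,\cdot)$ are the continuation values.

Any exercise rule gives a lower bound on $V$ which can be evaluated on independent paths. Upper bounds come from the dual method of Rogers (2002) and Haugh and Kogan (2004), see also Andersen and Broadie (2004). For a general Markov process this method uses *inner samples*, i.e., additional draws from $P_t(x,\cdot)$ at states $x$ already visited. Kohler (2009) combined it with nonparametric regression and obtained upper bounds which are consistent for all bounded Markov processes. His estimate uses $l_n$ inner samples at every date of each of $n$ paths, where $l_n/\log n\to\infty$.

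Much work has gone into reducing this effort. Kohler, Krzyżak and Walk (2008) use control variates, and Broadie and Cao (2008) save inner simulations far from the exercise boundary. The multilevel method of Belomestny, Schoenmakers and Dickmann (2013) evaluates a dual bound to accuracy $\varepsilon$ with about $\varepsilon^{-2}$ samples, up to logarithms. Belomestny, Bender and Schoenmakers (2009) avoid nesting when the process is known to be driven by an observed Brownian motion. Without such knowledge it cannot be avoided: Wu and Rus (2027) show that, for atomless initial states, a distribution-free bound based on paths alone cannot improve on the value under complete foresight.

In this article we determine, model by model, how much nested simulation is needed. A *procedure with budget $m$* receives a fixed finite number of independent paths. It then makes at most $m$ requests $(t,x)$, adaptively and possibly at random, and each is answered by an independent draw from $P_t(x,\cdot)$. Finally it returns a number $U$. We call it *honest* at level $\alpha\in(0,1)$ if

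$$\mathbf P\{U\ge V(P)\}\ge1-\alpha\quad\text{for every model }P .$$

For $0<\beta<1-\alpha$, let $\varepsilon_m(P)$ be the infimum of all $\varepsilon$ such that some honest procedure with budget $m$ satisfies $\mathbf P\{U\le V+\varepsilon\}\ge1-\beta$ under $P$. The procedure may be designed for this particular $P$, and it may use as many paths as it likes.

The answer is given by a stopping problem with inside information. For an arbitrary random time $\tau\in\{1,\dots,T\}$, possibly defined on an extension of the probability space, put

$$p_t=\mathbf P\{\tau>t\mid\mathcal F_t\},\qquad a_t=\mathbf P\{\tau>t\mid\mathcal F_{t+1}\}.$$

Consider the condition

$$\mathbf{Var}(a_t\mid\mathcal F_t)\le\eta\,p_t(1-p_t)\qquad(t=1,\dots,T-1).\tag{1}$$

It says that, given the past, the $\chi^2$-information between $1_{\{\tau>t\}}$ and $X_{t+1}$ is at most $\eta$. For $\eta=0$ it describes the pseudo-stopping times of Nikeghbali and Yor (2005). For $\eta\ge1$ it is no restriction. Define

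$$G(\eta)=\sup\{\mathbf EZ_\tau:\ \tau\text{ satisfies (1)}\}-V.$$

This is a concave nondecreasing function with $G(0)=0$, and $G(1)=\mathbf E\max_tZ_t-V$ is the value of complete foresight.

Call $P$ *atomless* if its initial law and all $P_t(x,\cdot)$ have no atoms. Our main result is

$$\varepsilon_m(P)\asymp G(1/m)\quad\text{for every atomless model with }G(1)>0.$$

The constants depend only on $\alpha,\beta,T$ and $G(1)$, and no smoothness or margin condition is needed. One estimate, which does not know $P$, attains this order as the number of paths tends to infinity. For atomless models with a regular exercise boundary we obtain the exact constant. In such models, order $\sqrt n\log n$ inner samples in total are necessary for an excess of order $n^{-1/2}$. Together with $n$ paths they are also sufficient, if the continuation values have been estimated with uniform error $O(n^{-1/4})$. These savings concern the inner samples only. The ordinary paths are still needed.

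Several tools are borrowed. Bounds on $V$ through the positive drift of a majorant appear in Haugh and Kogan (2004) and Belomestny and Milstein (2006). Sequential inner sampling is used in risk estimation by Broadie, Du and Moallemi (2011) and Giles and Haji-Ali (2019), and our sampling rule is related to the coin search of Chandrasekaran and Karp (2014). We analyze it with ideas of Kac (1954), Spitzer (1956) and Kingman (1962). Our lower bound hides information in a large random table, as do Barber (2020) and Wu and Rus (2027). The new point is that the information which stays hidden from $m$ adaptive inner samples and the cost of our sampling rule are described by dual optimization problems.

Section 2 defines the estimate and Section 3 states the results. Examples follow in Section 4, proofs in Section 5 and concluding remarks in Section 6.

## 2 Definition of the estimate

Unless indicated otherwise, sums over $t$ run from $1$ to $T-1$.

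### 2.1 The upper bound for a given certificate

A *majorant* is a sequence $y$ of measurable functions with $f_t(x_t)\le y_t(x_1,\dots,x_t)\le1$. A *certificate* is a majorant together with measurable signs $\zeta_t(x_1,\dots,x_t)\in\{-1,1\}$. We evaluate these functions along the path and put

$$\mu_t=\mathbf E\{y_{t+1}-y_t\mid\mathcal F_t\},\qquad \sigma_t^2=\mathbf{Var}(y_{t+1}\mid\mathcal F_t)\le\tfrac14,$$

$$Y_t=\zeta_t\,(y_{t+1}-y_t),\qquad W=y_1+\sum_t1_{\{\zeta_t=-1\}}(y_{t+1}-y_t).$$

For a stopping time $\tau$ we have $\mathbf EZ_\tau\le\mathbf Ey_\tau=\mathbf Ey_1+\sum_t\mathbf E\{1_{\{\tau>t\}}\mu_t\}$. Hence, in every model,

$$V\le \mathbf Ey_1+\sum_t\mathbf E(\mu_t)_+=\mathbf EW+\rho,\qquad\text{where }\rho=\sum_t\mathbf E(\zeta_t\mu_t)_+ .\tag{2}$$

We estimate $\mathbf EW$ by the mean $\bar W$ over $n$ independent paths. Inner samples are used only to bound $\rho$. For this purpose the $i$-th path is submitted to the following *trial*.

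1. Choose independently a date $t$ uniformly from $\{1,\dots,T-1\}$ and a threshold $\vartheta$ uniformly from $(0,1)$. Let $S$ be the value of $Y_t$ on the path.
2. As long as $S>\vartheta$, draw an inner sample $X'$ from $P_t(X_t,\cdot)$ and add $\zeta_t\,(y_{t+1}(X_1,\dots,X_t,X')-y_t)$ to $S$.

Let $N_i\in\{0,1,\dots,\infty\}$ be the number of inner samples this trial would use. We run the trials one after another and give up when an $(m+1)$-th inner sample is required. The number of completed trials is

$$K=\max\{k\le n:N_1+\dots+N_k\le m\}.$$

With $\alpha_1,\alpha_2>0$, $\alpha_1+\alpha_2=\alpha$ and $1/0=\infty$, our upper bound is

$$U=\min\left\{1,\ \bar W+T\sqrt{\frac{2\log(1/\alpha_1)}{n}}+\frac{(T-1)\log(1/\alpha_2)}{K}\right\}.\tag{3}$$

No inner sample size has to be chosen. We next describe two certificates. Both are computed from separate training paths, without inner samples.

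### 2.2 A certificate based on regression

Call $t$ an *exercise date* of a path if $t=T$, or if $Z_t>0$ and $Z_t\ge q_t(X_t)$. Let $\tau_t$ be the first exercise date not before $t$. Then $\tau^*=\tau_1$ is optimal. For $t<T$ define the *margin*

$$\Delta_t=|q_t(X_t)-Z_t|\ \text{ if }Z_t>0,\qquad \Delta_t=1\ \text{ if }Z_t=0 .$$

Given $[0,1]$-valued estimates $\hat q_t$ of $q_t$, form $\hat v_t$, $\hat\tau$ and $\hat\Delta_t$ in the same way as $v_t$, $\tau^*$ and $\Delta_t$. Put $\theta_t=\min_{s\le\min\{t,\hat\tau\}}\hat\Delta_s$ for $t<T$, and

$$y_t=\begin{cases}\big(\hat v_t(X_t)-\theta_t\frac{T-t}{T}\big)_+&\text{if }t<\hat\tau,\\[2pt] Z_t&\text{if }t=\hat\tau,\\[2pt] \min\big\{1,\hat v_t(X_t)+\theta_{\hat\tau}\frac{T-t}{T}\big\}&\text{if }t>\hat\tau.\end{cases}\tag{4}$$

Let $\zeta_t=-1$ exactly for $t<\hat\tau$. Then $W=Z_{\hat\tau}$, so $\bar W$ is the usual lower estimate. The margin is spent on giving $y$ an upward drift before exercise and a downward drift afterwards. This makes most trials short.

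### 2.3 A certificate which adapts to every model

For $\eta\ge0$ let

$$\psi_\eta(\mu,\sigma)=\frac{\mu+\sqrt{\mu^2+\eta\sigma^2}}2=\max_{0\le p\le1}\Big(p\mu+\sigma\sqrt{\eta p(1-p)}\Big),\tag{5}$$

$$J_\eta(y)=\mathbf Ey_1+\sum_t\mathbf E\psi_\eta(\mu_t,\sigma_t),\qquad J_\eta^*=\inf_{y\text{ majorant}}J_\eta(y).$$

Choose successively finer finite Borel partitions $\Pi_1,\Pi_2,\dots$ of $\mathbb R^d$ which generate the Borel sets, such that every $f_t$ varies by at most $2^{-k}$ on each cell of $\Pi_k$. Let $\mathcal F_t^k$ be generated by the cells of $\Pi_k$ containing $X_1,\dots,X_t$. Let $\mathcal Y_k$ be the set of majorants for which $y_t$ depends only on these cells. It is a compact finite-dimensional box.

Take $n$ training paths, $\eta=4/m$, and $k_n\to\infty$ with $|\Pi_{k_n}|^T/n\to0$. For $y\in\mathcal Y_{k_n}$, let $\hat\mu_t$ and $\hat J(y)$ be $\mu_t$ and $J_\eta(y)$ computed for the empirical distribution of the training paths and the filtration $(\mathcal F_t^{k_n})$, with $0/0=0$. In the manner of Lepski (1990), let $\hat\jmath$ be the smallest $j$ with

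$$\min_{\mathcal Y_j}\hat J\le\min_{\mathcal Y_{k_n}}\hat J+\eta .$$

The certificate consists of a measurably chosen minimizer $\hat y$ of $\hat J$ on $\mathcal Y_{\hat\jmath}$, with $\zeta_t=-1$ exactly where its empirical drift $\hat\mu_t$ is positive.

## 3 Main theorems

Our first result needs no assumption on the model.

**Theorem 1.** *For every certificate, fixed or computed from separate training paths, and all $n,m\ge1$, the estimate (3) is honest at level $\alpha$. With the certificate of Section 2.3 and $\alpha_1=\alpha_2=\alpha/2$ we have, for every model, every $m\ge1$ and every $\beta\in(0,1)$,*

$$\limsup_{n\to\infty}\mathbf P\left\{U-V>\frac{20\log(2e/\alpha)}{\beta}\left(G\Big(\frac1m\Big)+\frac Tm\right)\right\}\le\beta .$$

The converse holds at each individual model and for any number of paths.

**Theorem 2.** *Let $P$ be atomless, $m\ge1$, $\alpha+\beta<1$ and*

$$\lambda=(1-\beta)\log\frac{1-\beta}{\alpha}+\beta\log\frac{\beta}{1-\alpha}.$$

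*Then for every $\gamma\in(0,1)$*

$$\varepsilon_m(P)\ge\max\left\{(1-\gamma)\,G\Big(\frac{2\lambda}m\Big)-\frac{4T^2\lambda}{\gamma m},\ \ (1-\alpha-\beta)\frac{G(1)}m\right\}.$$

In both theorems the factor in front of $G$ is independent of $T$, $d$ and the model.

**Corollary 1.** *Let $P$ be atomless with $G(1)>0$. There are $c_1,c_2>0$, depending only on $\alpha,\beta,T$ and $G(1)$, such that*

$$c_1G(1/m)\le\varepsilon_m(P)\le c_2G(1/m)\qquad\text{for all }m\ge1 .$$

**Proof.** By Lemma 2 below, $G$ is concave and nondecreasing with $G(0)=0$. Hence $1/m\le G(1/m)/G(1)$, and Theorem 1 with $\beta/2$ gives the upper bound. Theorem 2 with $\gamma=1/2$ gives $\min\{\lambda,\frac12\}G(1/m)\le\varepsilon_m+8T^2\lambda/m$ and $1/m\le\varepsilon_m/((1-\alpha-\beta)G(1))$. Together these yield the lower bound. □

Next we evaluate the optimal excess. For $t<T$ put

$$\omega_t=\sqrt{\mathbf{Var}(v_{t+1}(X_{t+1})\mid X_t)},\qquad\Gamma_t=\mathbf E\Big\{\sum_{u=t}^{\tau_{t+1}-1}\omega_u\,\Big|\,X_t\Big\}.$$

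We call a model *regular* if, for some $C$, all $x,x'>0$ and all dates $s,t<T$,

$$\mathbf P\{\Delta_t\le x\}\le Cx,\tag{6}$$

$$\mathbf P\{\Delta_s\le x,\ \Delta_t\le x'\}\le Cxx'\qquad(s\ne t),\tag{7}$$

and if the following limit exists and is positive:

$$\kappa=\lim_{x\downarrow0}\frac1x\sum_t\mathbf E\big\{\Gamma_t^2\,1_{\{\tau^*\ge t,\ \Delta_t\le x\}}\big\}.\tag{8}$$

**Theorem 3.** *Let $P$ be regular. Then*

$$G(\eta)=\Big(\frac\kappa8+o(1)\Big)\,\eta\log\frac1\eta\qquad(\eta\to0).\tag{9}$$

*If $c>\frac\kappa4\log(1/\alpha)$, there are honest procedures $U_m$ with budget $m$ such that*

$$\mathbf P\Big\{U_m\le V+c\,\frac{\log m}m\Big\}\to1\qquad(m\to\infty).\tag{10}$$

*They have the form (3), with $n=m^2$ and a certificate depending on $P$. If $P$ is also atomless and $c<\frac\kappa4\log(1/\alpha)$, no honest procedures with budget $m$ satisfy (10).*

Our last result concerns the regression-based certificate, with the number of paths and the budget growing together.

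**Theorem 4.** *Let $U_n$ be the estimate (3) with $n$ paths, budget $m_n\ge2$, fixed $\alpha_1,\alpha_2$ and the certificate (4), built from estimates $\hat q_{n,t}$.*

*a) If $m_n\to\infty$ and $\int|\hat q_{n,t}-q_t|\,d\mathbf P_{X_t}\to0$ in probability for all $t<T$, then $U_n\to V$ in probability. Conversely, at an atomless model with $G(1)>0$, no sequence of honest procedures is consistent unless its budgets tend to infinity.*

*b) Assume (6) and put $e_n=\max_{t<T}\|\hat q_{n,t}-q_t\|_{L_\infty(\mathbf P_{X_t})}$. With probability at least $1-\beta$,*

$$U_n-V\le c\,\Big(\frac1{\sqrt n}+e_n^2+\frac{\log m_n}{m_n}\Big),$$

*where $c$ depends only on $\alpha_1,\alpha_2,\beta,T$ and $C$.*

For bounded Markov processes the estimates of Kohler (2008) satisfy the assumption in a). So the $nTl_n$ inner samples of Kohler (2009) can be replaced by any total number tending to infinity.

By b), a budget of order $\sqrt n\log n$ gives an excess of order $n^{-1/2}$ when $e_n=O(n^{-1/4})$. By Corollary 1 and (9), no budget of smaller order does so at an atomless regular model.

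## 4 Application to two examples

**The Bermudan put.** Let $X_t$ be the logarithm of a Black–Scholes price at time $th$, with given initial price, interest rate $r>0$ and no dividends. Let $f_t(x)=e^{-rth}(1-e^x)_+$. This model is atomless.

By backward induction, $v_{t+1}$ is a convex function of the price which vanishes at infinity and has slope at least $-e^{-r(t+1)h}$. Consequently $q_t$ is smooth, with slope in the price strictly larger than $-e^{-rth}$. Moreover $q_t-f_t$ has a negative limit at price $0$ and is positive at price $1$. So it has exactly one zero $x_t^*$ in $\{f_t>0\}$, and this zero is simple.

For small $x$, the event $\{\Delta_t\le x\}$ therefore says that $X_t$ lies in an interval around $x_t^*$ of length asymptotic to $2x/|(q_t-f_t)'(x_t^*)|$. The Gaussian densities of $X_t$ and $(X_s,X_t)$ are bounded, which gives (6) and (7). The function $\Gamma_t$ and the density $g_t$ of $\mathbf P\{X_t\in\cdot\,,\tau^*\ge t\}$ are continuous and positive. Hence the model is regular, with

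$$\kappa=2\sum_t\frac{g_t(x_t^*)\,\Gamma_t(x_t^*)^2}{|(q_t-f_t)'(x_t^*)|}.$$

**Two exercise dates.** Let $T=2$ and $D=|q_1(X_1)-Z_1|$. The proof of Lemma 2, applied to $y=Z$, shows that

$$\Big|G(\eta)-\tfrac12\mathbf E\Big\{\sqrt{D^2+\eta\omega_1^2}-D\Big\}\Big|\le\eta .$$

Suppose that the model is atomless, that $\omega_1$ is bounded away from zero, and that $\mathbf P\{D\le x\}\asymp x^{\nu}$ as $x\downarrow0$, where $0\le\nu<1$. Then Corollary 1 gives $\varepsilon_m\asymp m^{-(1+\nu)/2}$.

## 5 Proofs

We use the following consequences of (5):

$$\psi_\eta(\mu,\sigma)=\mu+\psi_\eta(-\mu,\sigma),\qquad \mu_+\le\psi_\eta(\mu,\sigma)\le\mu_++\frac{\sigma\sqrt\eta}2,\qquad\psi_\eta(\mu,\sigma)\le\frac{\eta\sigma^2}{4|\mu|}\quad(\mu<0).\tag{11}$$

### 5.1 Auxiliary results

**Lemma 1.** *Let $S_0=0,S_1,\dots$ be a random walk whose steps have mean $\mu$, variance $\sigma^2$ and values in an interval of length one. Put $b_k=\mathbf E(\min_{1\le j\le k}S_j)_+$ and $w_l=b_1+\dots+b_l$. Then*

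$$b_k\ge\mu_+\quad\text{and}\quad w_l\le l\,\psi_{4/l}(\mu,\sigma).$$

*If $\mu<0$, then also $w_l\le\sigma^2/(2|\mu|)$ and $b_k\le k^{-1/2}e^{-2k\mu^2}$.*

**Proof.** Let $M_k=\max_{0\le j\le k}S_j$. Since $M_k-M_{k-1}=(\min_{j<k}(S_k-S_j))_+$, reversing the order of the steps gives $\mathbf EM_k=w_k$.

We have $M_k=(S_1+M')_+$, where $M'$ is a copy of $M_{k-1}$ independent of $S_1$. Write $S_1+M'=M_k-I_k$. Then $I_k\ge0$, $M_kI_k=0$ and $\mathbf EI_k=b_k-\mu$. Hence $b_k\ge\mu_+$ and

$$\sigma^2+\mathbf{Var}\,M_{k-1}=\mathbf{Var}\,M_k+\mathbf{Var}\,I_k+2w_k(b_k-\mu).$$

Summation gives

$$2\sum_{k=1}^lw_k(b_k-\mu)\le l\sigma^2.\tag{12}$$

Let $\mu\le0$. We have $2\sum_{k\le l} w_kb_k\ge w_l^2$. Since $b_k$ is nonincreasing, also $w_k\ge kw_l/l$ for $k\le l$. So $w_l^2-l\mu w_l\le l\sigma^2$, which implies $w_l\le l\psi_{4/l}(\mu,\sigma)$. For $\mu>0$, note that $M_l-S_l$ is distributed like $\max_{j\le l}(-S_j)$, and apply the case just proved together with (11).

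For $\mu<0$, divide (12) by $l$ and let $l\to\infty$. As $w_k$ is nondecreasing, this gives Kingman's bound $\sup_k w_k\le\sigma^2/(2|\mu|)$. Finally, Kac's identity $\mathbf EM_l=\sum_{k\le l}\mathbf E(S_k)_+/k$ (Kac (1954), Spitzer (1956)) gives $b_k=\mathbf E(S_k)_+/k$. By Hoeffding's inequality $\mathbf P\{S_k>x\}\le e^{-2x^2/k}e^{-2k\mu^2}$ for $x>0$. Integration over $x$ completes the proof. □

**Lemma 2.** *The function $G$ is concave and nondecreasing, $G(0)=0$, and $V+G(\eta)\le J^*_\eta$. For $\eta>0$ and $0<\delta\le1$ there is a random time $\tau$ which satisfies (1),*

$$|a_t-p_t|\le\delta\,p_t(1-p_t)\qquad(t<T),\tag{13}$$

*and $\mathbf EZ_\tau\ge J_\eta^*-(T-1)\eta/\delta$. In particular $J^*_\eta\le V+G(\eta)+(T-1)\eta$.*

**Proof.** In the first step we prove the statements about $G$. For any random time and any majorant,

$$\mathbf EZ_\tau\le\mathbf Ey_\tau=L(y,a):=\mathbf Ey_1+\sum_t\mathbf E\{a_t(y_{t+1}-y_t)\}.$$

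Under (1), the Cauchy–Schwarz inequality and (5) give $\mathbf E\{a_t(y_{t+1}-y_t)\mid\mathcal F_t\}\le\psi_\eta(\mu_t,\sigma_t)$. So $V+G(\eta)\le J^*_\eta$. Stopping times satisfy (1), and $J_0(y)=V$ for $y_t=v_t(X_t)$. Hence $G(0)=0$.

Monotonicity is clear. If we choose between two random times by an independent coin, their processes $a$ and $p$ are averaged. The conditional standard deviation is convex in $a_t$, and $\sqrt{\eta p(1-p)}$ is jointly concave in $(\eta,p)$. Therefore $G$ is concave.

In the second step we construct random times. Let $\mathcal A$ be the set of sequences $a_t\in L_2(\mathcal F_{t+1})$, $t<T$, with values in $[0,1]$ which satisfy (1) and (13) with $p_t=\mathbf E\{a_t\mid\mathcal F_t\}$. Put $a_0=1$ and $p_T=0$. Call $a\in\mathcal A$ *admissible* if $p_t\le a_{t-1}$ for all $t$.

For admissible $a$ we may assume that all these relations hold for every history, with $p_t=\int a_t\,dP_t(x_t,\cdot)$. Indeed, where they first fail we reset $a_t,\dots,a_{T-1}$ to zero on all continuations of that history, which affects only a null set. Define

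$$r_t=\frac{p_t}{a_{t-1}}\quad(0/0=0),\qquad\ell_t(1)=\frac{a_t}{p_t},\quad\ell_t(0)=\frac{1-a_t}{1-p_t}\quad(0/0=1).$$

As functions of $x_{t+1}$, both $\ell_t(0)$ and $\ell_t(1)$ are probability densities with respect to $P_t(x_t,\cdot)$, with values in $[1-\delta,1+\delta]$. We generate states together with labels $H_t\in\{0,1\}$. Start with $H_0=1$ and with $X_1$ drawn from the initial law. Then, given the past,

$$H_t=1\text{ with probability }H_{t-1}r_t,\qquad\text{and next}\qquad X_{t+1}\sim\ell_t(H_t)\,dP_t(X_t,\cdot).\tag{14}$$

Since $p_t\ell_t(1)+(1-p_t)\ell_t(0)=1$, induction shows that $X$ follows the model $P$, that $\mathbf P\{H_t=1\mid\mathcal F_t\}=p_t$, and that $\mathbf P\{H_t=1\mid\mathcal F_{t+1}\}=a_t$. So $\tau=\min\{t:H_t=0\}$ satisfies (1) and (13), and $\mathbf EZ_\tau=L(Z,a)$.

In the third step we apply the minimax theorem. The set $\mathcal A$ is convex, closed and bounded in $L_2$, hence weakly compact. The function $L$ is affine and weakly continuous in each argument. So the theorem of Sion (1958) gives

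$$\max_{a\in\mathcal A}\inf_yL(y,a)=\inf_y\max_{a\in\mathcal A}L(y,a),\tag{15}$$

where $y$ runs over all bounded adapted processes with $y\ge Z$. We have $L(y,a)=\sum_{t=1}^T\mathbf E\{(a_{t-1}-p_t)y_t\}$. Thus the infimum on the left equals $L(Z,a)$ for admissible $a$, and $-\infty$ otherwise.

In the fourth step we bound the right side of (15) from below. If $a\in\mathcal A$, then $a_t'=a_t1_{\{y_t\le1\}}$ defines an element of $\mathcal A$ with $L(y,a')\ge L(\min\{y,1\},a)$. So we may assume that $y$ is a majorant.

Let $p_t$ be a measurable maximizer in (5) for $(\mu_t,\sigma_t)$. On the event $\{\delta\sigma_t\sqrt{p_t(1-p_t)}\ge\sqrt\eta\}$ put

$$a_t=p_t+\sqrt{\eta p_t(1-p_t)}\;\frac{y_{t+1}-y_t-\mu_t}{\sigma_t}.$$

The numerator is at most one in absolute value, so (13) holds. Moreover (1) holds and $\mathbf E\{a_t(y_{t+1}-y_t)\mid\mathcal F_t\}=\psi_\eta(\mu_t,\sigma_t)$. Off this event we have $\psi_\eta(\mu_t,\sigma_t)\le(\mu_t)_++\eta/\delta$, and we take $a_t=1_{\{\mu_t>0\}}$ instead. Then $a\in\mathcal A$ and $L(y,a)\ge J_\eta(y)-(T-1)\eta/\delta$. By (15) and the second step, the assertion follows. □

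**Lemma 3.** *For a fixed certificate the estimate (3) is honest. Put $\Lambda=\log(e/\alpha_2)$ and*

$$B=\sum_t\mathbf E\psi_{4/m}(\zeta_t\mu_t,\sigma_t)=J_{4/m}(y)-\mathbf EW.$$

*With probability at least $1-\beta$,*

$$U-V\le(\mathbf EW-V)_++\frac{4\Lambda}\beta B+\frac c{\sqrt n},$$

*where $c$ depends only on $\alpha_1,\alpha_2,\beta$ and $T$.*

**Proof.** The two expressions for $B$ agree by (11). The $N_i$ are independent and identically distributed. Given the chosen date $t$ and $\mathcal F_t$, the successive values of $S$ form a random walk with steps distributed like $Y_t$, by the Markov property. Let $b_{t,k}$ and $w_{t,l}$ be the corresponding quantities of Lemma 1.

We have $N_1\ge k$ exactly if the first $k$ values of $S$ exceed $\vartheta$. The first value is at most one, so

$$\mathbf P\{N_1\ge k\}=\frac1{T-1}\sum_t\mathbf Eb_{t,k},\qquad\mathbf E\min\{N_1,m\}=\frac1{T-1}\sum_t\mathbf Ew_{t,m}.\tag{16}$$

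By Lemma 1, $\mathbf P\{N_1=\infty\}\ge\rho/(T-1)$. Hence $\mathbf P\{K>x\}\le e^{-x\rho/(T-1)}$ for $x\ge0$, and the last term in (3) is smaller than $\rho$ with probability at most $\alpha_2$. Since $|W|\le T$, Hoeffding's inequality shows that the sum of the two preceding terms is smaller than $\mathbf EW$ with probability at most $\alpha_1$. Honesty follows from (2) and $V\le1$.

For $1\le k\le n$, Markov's inequality, (16) and Lemma 1 give

$$\mathbf P\{K<k\}\le\mathbf P\Big\{\sum_{i=1}^k\min\{N_i,m\}\ge m\Big\}\le\frac{kB}{T-1}.\tag{17}$$

If $B>\beta(T-1)/2$, the asserted bound is trivial because $U\le1$. Otherwise take $k=\min\{n,\lfloor\beta(T-1)/(2B)\rfloor\}$. Then $(T-1)/K\le T/n+4B/\beta$ with probability at least $1-\beta/2$. Also $\bar W\le\mathbf EW+T\sqrt{2\log(2/\beta)/n}$ with probability at least $1-\beta/2$. Inserting both bounds into (3) completes the proof. □

### 5.2 Proof of Theorem 1

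Honesty follows from Lemma 3 by conditioning on the training paths. Fix $\eta=4/m$ and write $J=J_\eta$ and $J^*=J_\eta^*$. For $y\in\mathcal Y_k$, let $\mu^k_t,\sigma^k_t$ and $J^k(y)$ be defined with the true distribution and the filtration $(\mathcal F^k_t)$. Expectations of quantities that depend on the certificate are taken with the training paths held fixed.

In the first step we compare $\hat J$ with $J^k$ for $k=k_n$. Let $e$ be the $\ell_1$-distance between the empirical and the true probabilities of the atoms of $\mathcal F_T^k$. Its mean is at most $(|\Pi_k|^T/n)^{1/2}$, so $e\to0$ in probability.

For an atom $A$ of $\mathcal F^k_t$ let $e_A$ be its share of $e$, and put $c_i=\mathbf E\{1_A(y_{t+1}-y_t)^i\}$ for $i=0,1,2$. Then $|c_i|\le c_0$, and the empirical versions satisfy $|\hat c_i-c_i|\le e_A$. The contribution of $A$ to $J^k(y)$ is

$$\tfrac12\Big(c_1+\sqrt{(1-\eta)c_1^2+\eta c_0c_2}\Big).$$

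The true and the empirical radicand differ by at most $(1+2\eta)(c_0+\hat c_0)e_A$. By the Cauchy–Schwarz inequality, the differences of the square roots sum over $A$ to at most $\sqrt{2(1+2\eta)e}$. Furthermore $c_0|\hat\mu_t-\mu_t^k|\le2e_A$ on $A$. Hence

$$\sup_{y\in\mathcal Y_{k_n}}\Big(|\hat J(y)-J^{k_n}(y)|+\sum_t\mathbf E|\hat\mu_t-\mu_t^{k_n}|\Big)\to0\quad\text{in probability}.\tag{18}$$

For fixed $j$, apply the martingale convergence theorem to the finitely many indicators of atoms of $\mathcal F^j_{t+1}$. It gives $\mu_t^k\to\mu_t$ and $\sigma_t^k\to\sigma_t$ in $L_1$, uniformly on $\mathcal Y_j$. Therefore

$$\sup_{y\in\mathcal Y_j}\Big(|\hat J(y)-J(y)|+\sum_t\mathbf E|\hat\mu_t-\mu_t|\Big)\to0\quad\text{in probability}.\tag{19}$$

In the second step we show that $\min_{\mathcal Y_j}J\to J^*$ as $j\to\infty$. For a majorant $y$, the functions $\min\{1,\mathbf E\{y_t\mid\mathcal F_t^j\}+2^{-j}\}$, set equal to one on null atoms, form an element of $\mathcal Y_j$. They converge to $y$ in $L_2$, and $J$ is continuous in $L_2$.

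In the third step we show that $\liminf_k\min_{\mathcal Y_k}J^k\ge J^*$. Take minimizers $y^k$ and a subsequence along which the lower limit is attained and $y^k$ converges weakly in $L_2$. The limit $y$ has a version which is a majorant. Let $\mu^k_t,\sigma^k_t$ refer to $y^k$, and $\mu_t,\sigma_t$ to $y$.

The projections $\mathbf E\{\cdot\mid\mathcal F_t^k\}$ are self-adjoint and converge strongly to $\mathbf E\{\cdot\mid\mathcal F_t\}$. Hence $\mu_t^k\to\mu_t$ weakly, and $h^k=y^k_{t+1}-y^k_t-\mu_t^k$ converges weakly to $y_{t+1}-y_t-\mu_t$. The functional

$$\Phi(g,h)=\mathbf E\sqrt{g^2+\eta\,\mathbf E\{h^2\mid\mathcal F_t\}}$$

is a continuous seminorm on $L_2\times L_2$, and so it is weakly lower semicontinuous. Jensen's inequality, conditionally on $\mathcal F^k_t$, gives

$$\mathbf E\sqrt{(\mu_t^k)^2+\eta(\sigma_t^k)^2}\ge\Phi(\mu^k_t,h^k).$$

Thus $\liminf J^k(y^k)\ge J(y)\ge J^*$.

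In the fourth step we conclude. By (18), (19) and the last two steps, $\min_{\mathcal Y_{k_n}}\hat J\to J^*$ in probability. Choose $j_0$ with $\min_{\mathcal Y_{j_0}}J<J^*+\eta$. By (19), $\mathbf P\{\hat\jmath\le j_0\}\to1$.

The choice of signs gives $(\zeta_t\mu_t)_+\le|\hat\mu_t-\mu_t|$. Applying (19) with $j_0$, and then Lemma 2, we obtain

$$J(\hat y)-V+\rho\le J^*-V+\eta+o_{\mathbf P}(1)\le4\Big(G\Big(\frac1m\Big)+\frac Tm\Big)+o_{\mathbf P}(1).$$

By (2), both $B$ and $(\mathbf EW-V)_+$ are at most $J(\hat y)-V+\rho$. Since $1+4\Lambda/\beta<5\Lambda/\beta$, the theorem follows from Lemma 3. □

### 5.3 Proof of Theorem 2

Fix an honest procedure with $n$ paths and budget $m$ which satisfies $\mathbf P\{U\le V+\varepsilon\}\ge1-\beta$ under $P$. Its *transcript* consists of its internal randomization, the paths, the requests and the answers.

In the first step we show that the procedure must allow for concealed information. Let $(X_t,H_t)_{t\le T}$ be any process with labels $H_t$ in a finite set such that $X$ follows $P$. Given the labelled past, the law of $X_{t+1}$ is absolutely continuous with respect to $P_t(X_t,\cdot)$, hence atomless.

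In the *concealed experiment* the $n$ paths are independent copies of this process, and their points are called nodes. A request $(t,x)$, where $x$ is the state of a node of date $t$, creates a child of that node. The state and label of the child are drawn given the labelled history of the node. Any other request is answered from $P_t(x,\cdot)$ and creates no node. The procedure sees only states. Let $\tilde{\mathbf P}$ be the law of its transcript. We claim that for every stopping time $\tau$ of the labelled process

$$\tilde{\mathbf P}\{U\le c\}\le\alpha\qquad\text{whenever }c<\mathbf EZ_\tau.\tag{20}$$

To see this, grow a random tree of depth $T$. The root has $R$ children, which are independent copies of $(X_1,H_1)$. Each node of date $t<T$ has $R$ children, drawn independently given its labelled history. Almost surely all nodes of the same date have different states.

The tree defines a Markov model $Q$ on $\mathbb R^d$. It starts at a uniformly chosen child of the root, moves from the state of a node to that of a uniformly chosen child, and uses $P_t$ at all other states. In $Q$ the state determines the labelled history. So $V(Q)$ is at least the average of $Z_\tau$ over all branches. This average is a mean of $R$ independent $[0,1]$-valued variables with expectation $\mathbf EZ_\tau$. Hence $\mathbf P\{V(Q)\le c\}\to0$ as $R\to\infty$.

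Run the procedure on $Q$, revealing nodes only when they are visited. Given what has been revealed, the state of each unvisited node has an atomless law, so no request hits it almost surely. Each newly visited child is a fresh draw. Thus the run can be coupled with the concealed experiment until some child is selected twice, which has probability at most $(nT+m)^2/R$. Honesty for $Q$ gives

$$\tilde{\mathbf P}\{U\le c\}\le\alpha+\mathbf P\{V(Q)\le c\}+(nT+m)^2/R,$$

and (20) follows.

In the second step we bound the Kullback–Leibler divergence of the transcript laws for the labelled process (14), with $\delta<1$. We attach labels to the experiment under $P$ as follows. The labels of each of the $n$ paths are drawn from their conditional law under (14) given that whole path. A new child of date $t+1$ whose parent has label $H$ gets label one with probability $Hr_{t+1}$. These labels do not influence the transcript.

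The two labelled experiments differ only in the law of the states of new children. By the chain rule and the data processing inequality,

$$\mathrm{KL}(\mathbf P\,\|\,\tilde{\mathbf P})\le\mathbf E\sum_\nu k_\nu(H_\nu),\qquad k_\nu(h)=-\int\log\ell_t(h)\,dP_t(x_t,\cdot)\ge0 .\tag{21}$$

The sum runs, with multiplicity, over the at most $m$ requested nodes $\nu$. Here $t$ is the date of $\nu$, and all functions are evaluated along its history.

For $g\ge-\delta$ we have $g-\log(1+g)\le g^2/(2(1-\delta))$. Hence, by (1),

$$p_tk_\nu(1)+(1-p_t)k_\nu(0)\le\frac{\mathbf{Var}(a_t\mid\mathcal F_t)}{2(1-\delta)}\Big(\frac1{p_t}+\frac1{1-p_t}\Big)\le\frac\eta{2(1-\delta)}.\tag{22}$$

If $p_t\in\{0,1\}$, the left side is zero.

The procedure sees the future of its paths, so the conditional probability of $H_\nu=1$ need not be $p_t$. To bound it, fix the transcript. Let $\mathbf P_0$ be the law under which all labels are generated by the survival probabilities $r_t$ alone.

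By Bayes' formula, the conditional law of the labels of one original path and its descendants has density $\prod_{u<T}\ell_u(H_u)\le(1+\delta)^{T-1}$ with respect to $\mathbf P_0$, where the product is taken along that path. The normalizing constant is one because $X$ follows $P$ under (14). The same formula, applied along the ancestors of $\nu$, gives

$$p_t=\mathbf E_0\Big\{1_{\{H_\nu=1\}}\prod_{u<t}\ell_u(H_u)\Big\}\ge(1-\delta)^{T-1}\,\mathbf P_0\{H_\nu=1\},$$

and likewise for $1-p_t$ and $H_\nu=0$. So, given the transcript, the probabilities of $H_\nu=1$ and $H_\nu=0$ exceed $p_t$ and $1-p_t$ at most by the factor $((1+\delta)/(1-\delta))^{T-1}$. With (21) and (22) we obtain, for $2T\delta<1$,

$$\mathrm{KL}(\mathbf P\,\|\,\tilde{\mathbf P})<\frac{m\eta}2\Big(\frac{1+\delta}{1-\delta}\Big)^T\le\frac{m\eta}{2(1-2T\delta)}.\tag{23}$$

In the third step we prove the first bound of the theorem. Take $\delta=\gamma/(2T)$, $\eta=2(1-\gamma)\lambda/m$, and the random time $\tau$ constructed in Lemma 2 by (14). Suppose that $V+\varepsilon<\mathbf EZ_\tau$. Then $\{U\le V+\varepsilon\}$ has probability at least $1-\beta$ under $\mathbf P$ and, by (20), at most $\alpha$ under $\tilde{\mathbf P}$. So $\mathrm{KL}(\mathbf P\|\tilde{\mathbf P})\ge\lambda$, which contradicts (23). Hence, by Lemma 2,

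$$\varepsilon\ge\mathbf EZ_\tau-V\ge G(\eta)-\frac{T\eta}\delta\ge(1-\gamma)\,G\Big(\frac{2\lambda}m\Big)-\frac{4T^2\lambda}{\gamma m}.$$

In the fourth step we prove the second bound. Mark each path with probability $\theta<(1-\alpha-\beta)/m$, independently of its states. A marked path carries from date one on, as its label, the first date at which $Z_t$ is maximal. An unmarked path carries the label zero. Stopping at the label on marked paths, and at $\tau^*$ otherwise, has value $V+\theta G(1)$.

The concealed experiment can be coupled with the experiment under $P$, equipped with independent marks, until a node of a marked path is requested. This happens with probability at most $m\theta$. So

$$\tilde{\mathbf P}\{U\le V+\varepsilon\}\ge1-\beta-m\theta>\alpha,$$

and (20) gives $\varepsilon\ge\theta G(1)$. Letting $\theta$ increase to $(1-\alpha-\beta)/m$ completes the proof. □

### 5.4 Proof of Theorem 3

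We write $v_t$ and $q_t$ for $v_t(X_t)$ and $q_t(X_t)$. Let $\gamma>0$ be small. Constants $c_0$ depend only on $P$, and constants $c_\gamma$ may also depend on $\gamma$.

We use two facts which follow by integration by parts. If a nondecreasing function $F\ge0$ satisfies $F(x)\le bx$, then $\int_{(1/z,1]}x^{-1}dF(x)\le b(1+\log z)$ for $z\ge1$. If $F(x)\sim\kappa x$ at zero, then for each $x_0\in(0,1]$

$$\int_{(1/z,x_0]}x^{-1}dF(x)=(\kappa+o(1))\log z\qquad(z\to\infty).$$

In the first step we prove the lower bound in (9). For small $x_0\in(0,\gamma)$ consider the disjoint events

$$A_t=\{\tau^*\ge t,\ \ \sqrt\eta/x_0<\Delta_t\le x_0,\ \ \Delta_s>x_0\text{ for all }s<t,\ \ \Gamma_t\ge\gamma\}\in\mathcal F_t .$$

On $A_t$ put $\theta=2\Delta_t/\Gamma_t$ and $\pi=(1-\gamma)^2\eta/\theta^2$, and define the martingale

$$L_u=\prod_{j=t}^{u-1}\Big(1\pm\theta\,1_{\{j<\tau_{t+1}\}}\frac{v_{j+1}-q_j}{\max\{\omega_j,\gamma^2\}}\Big)\qquad(u=t,\dots,T).$$

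The sign is plus if $t$ is an exercise date and minus otherwise. We have $\theta\le2x_0/\gamma$ and $\pi\le T^2x_0^2$. So we can fix $x_0$ such that $1-\gamma\le L_u\le1/(1-\gamma)$ and $\pi L_u\le\gamma$.

On $A_t$, with conditional probability $\pi L_T$ given the path, let the holder reverse the optimal decision at date $t$. This means stopping at $\tau_{t+1}$ instead of $t$, or at $t$ instead of $\tau_{t+1}$. In all other cases the holder uses $\tau^*$.

On $A_t\cap\{t\le u<\tau_{t+1}\}$, one of the pairs $(p_u,a_u)$ and $(1-p_u,1-a_u)$ equals $(\pi L_u,\pi L_{u+1})$. There

$$\mathbf{Var}(a_u\mid\mathcal F_u)\le(\pi L_u\theta)^2\le(1-\gamma)\,\eta\,\pi L_u\le\eta\,p_u(1-p_u).$$

Elsewhere $a_u=p_u$. So (1) holds.

Since $Z_{\tau_{t+1}}-q_t=\sum_{u=t}^{\tau_{t+1}-1}(v_{u+1}-q_u)$, the gain over $\tau^*$ on $A_t$, conditionally on $\mathcal F_t$, is

$$\pi\left(\theta\,\mathbf E\Big\{\sum_{u=t}^{\tau_{t+1}-1}\frac{L_u\,\omega_u^2}{\max\{\omega_u,\gamma^2\}}\,\Big|\,\mathcal F_t\Big\}-\Delta_t\right)\ge\pi\big((1-\gamma)\theta(\Gamma_t-T\gamma^2)-\Delta_t\big)\ge(1-c_0\gamma)\frac{\eta\,\Gamma_t^2}{4\Delta_t}.$$

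We now use (8), and bound the effect of the last two restrictions in $A_t$ by (7) and (6). This gives

$$\sum_t\mathbf E\{1_{A_t}\Gamma_t^2/\Delta_t\}\ge(\kappa-c_0\gamma-o(1))\cdot\tfrac12\log(1/\eta).$$

Since $\gamma$ is arbitrary, the lower bound in (9) follows.

In the second step we define a certificate. For $t<T$ let $\Gamma'_t$ be defined like $\Gamma_t$, with $\omega_u+\gamma$ in place of $\omega_u$. Let $\Gamma^\circ_t=0$ if $t$ is an exercise date, and $\Gamma^\circ_t=\Gamma_t'$ otherwise. Then

$$\gamma\le\Gamma_t'\le\min\{T,\Gamma_t+T\gamma\},\qquad\mathbf E\{\Gamma^\circ_{t+1}\mid\mathcal F_t\}=\Gamma'_t-\omega_t-\gamma .\tag{24}$$

For $t<\tau^*$ put $\zeta_t=-1$ and $\theta_t=\min_{s\le t}\Delta_s/\Gamma_s'$. For $\tau^*\le t<T$ put $\zeta_t=1$ and $\theta_t=(1-\gamma)\Delta_{s}/\Gamma'_{s}$, where $s$ is the last exercise date not after $t$. Put $\theta_T=0$ and

$$y_t=\begin{cases}(v_t-\theta_t\Gamma_t^\circ)_+&\text{if }t\le\tau^*,\\[2pt] \min\big\{1,\ v_t+\theta_t\Gamma^\circ_t+\gamma\Delta_{\tau^*}\frac{T-t}T\big\}&\text{if }t>\tau^*.\end{cases}$$

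This is a majorant, because $\theta_t\Gamma_t^\circ\le\Delta_t$ for $t<\tau^*$. Moreover $W=Z_{\tau^*}$, so $\mathbf EW=V$.

Call a date $t<T$ *idle* if $\zeta_t=-1$ and $y_t=0$, or if $\zeta_t=1$ and $y_t=1$. At an idle date we have $-1\le Y_t\le0$ for every successor state. So $b_{t,k}=0$ and $\sigma_t^2\le|\mu_t|$. We claim that at all other dates

$$\zeta_t\mu_t\le-\theta_t(\omega_t+\gamma)-1_{\{t\ge\tau^*\}}\frac{\gamma\Delta_{\tau^*}}T,\qquad\sigma_t\le\omega_t+T\theta_t .\tag{25}$$

For $t<\tau^*$ we have $y_t=q_t-\theta_t\Gamma_t'$ and $v_{t+1}-\theta_t\Gamma^\circ_{t+1}\le y_{t+1}\le v_{t+1}$, so (25) follows from (24). For $t\ge\tau^*$ we have

$$y_{t+1}=\min\Big\{1,\ v_{t+1}+\theta_t\Gamma^\circ_{t+1}+\gamma\Delta_{\tau^*}\tfrac{T-t-1}T\Big\},\qquad y_t\ge q_t+\theta_t\Gamma'_t+\gamma\Delta_{\tau^*}\tfrac{T-t}T .$$

At exercise dates the last inequality uses $v_t=q_t+\Delta_t$ and $\theta_t\Gamma'_t=(1-\gamma)\Delta_t$. Again (25) follows from (24), since truncation does not increase the variance.

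In the third step we bound $Q_t=\sigma_t^2/|\mu_t|$, with $0/0=0$. At idle dates $Q_t\le1$. At the other dates, (25) and $\theta_t\le1/\gamma$ give $Q_t\le\omega_t^2/|\mu_t|+c_\gamma$ almost surely. For these dates there are two cases.

If at most one exercise date has occurred up to and including $t$, then

$$\frac{\omega_t^2}{|\mu_t|}\le\frac{\omega_t}{\theta_t}\le\frac{\omega_t\,\Gamma'_s}{(1-\gamma)\Delta_s}\qquad\text{for some }s\le\tau^*\text{ with }s\le t<\tau_{s+1}.$$

If at least two have occurred, we use both terms of the drift in (25) and obtain $\omega_t^2/|\mu_t|\le c_\gamma\sum_{s\ne u}(\Delta_s+\Delta_u)^{-1}$. This is integrable by (7).

Now truncate $Q_t$ at $z$. By (6), the event $\{\min_s\Delta_s\le1/z\}$ contributes $O(1)$ to the expectation. For the remaining terms we condition on $\mathcal F_s$. As $z\to\infty$, (6), (8) and (24) give

$$\sum_t\mathbf E\min\{Q_t,z\}\le\frac1{1-\gamma}\sum_{s<T}\mathbf E\Big\{\frac{\Gamma_s\Gamma_s'}{\Delta_s}1_{\{\tau^*\ge s,\ \Delta_s>1/z\}}\Big\}+O(1)\le(\kappa_\gamma+o(1))\log z,\tag{26}$$

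where $\kappa_\gamma=\kappa+c_0\gamma$. By Lemma 2, (11) and $\sigma_t\le1/2$,

$$G(\eta)\le J_\eta(y)-V=\sum_t\mathbf E\psi_\eta(\zeta_t\mu_t,\sigma_t)\le\frac\eta4\sum_t\mathbf E\min\{Q_t,\eta^{-1/2}\}.$$

Together with (26) this proves the upper bound in (9).

In the fourth step we prove (10). Use this certificate with $n=m^2$, $\alpha_1=\gamma\alpha$ and $\alpha_2=(1-\gamma)\alpha$. Lemma 1 gives $w_{t,m}\le\frac12\min\{Q_t,\sqrt m\}$. So by (16) and (26),

$$\mathbf E\min\{N_1,m\}\le\frac{(\kappa_\gamma+o(1))\log m}{4(T-1)} .$$

At dates which are not idle, (25) gives $|\mu_t|\ge\min_s\Delta_s/c_\gamma$. The last bound of Lemma 1 and (6) therefore yield $\mathbf P\{N_1\ge j\}\le c_\gamma/j$. Hence $\mathbf E\min\{N_1,m\}^2=O(m)$. Put

$$k=\Big\lfloor\frac{4(1-\gamma)(T-1)\,m}{\kappa_\gamma\log m}\Big\rfloor .$$

The sum in (17) has mean at most $(1-\gamma+o(1))m$ and variance $O(km)=o(m^2)$. By Chebyshev's inequality, $\mathbf P\{K\ge k\}\to1$. Since $\bar W-V=O_{\mathbf P}(1/m)$, we obtain

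$$U-V\le\Big(\frac{\kappa_\gamma\log(1/\alpha_2)}{4(1-\gamma)}+o_{\mathbf P}(1)\Big)\frac{\log m}m .$$

For $c>\frac\kappa4\log(1/\alpha)$ and small $\gamma$ this gives (10).

Conversely, suppose that $P$ is atomless and that (10) holds for some honest procedures. Then Theorem 2 and (9) give $c\ge(1-\gamma)\kappa\lambda/4$ for all small $\beta$ and $\gamma$. Since $\lambda\to\log(1/\alpha)$ as $\beta\to0$, the proof is complete. □

### 5.5 Proof of Theorem 4

We condition on the training paths and write $m=m_n$. Put $d_t=\mathbf E\{\hat v_{t+1}(X_{t+1})\mid\mathcal F_t\}-\hat q_t(X_t)$, and define idle dates as in Section 5.4. At idle dates, (11) gives $\psi_{4/m}(\zeta_t\mu_t,\sigma_t)\le1/m$. At all other dates, (4) gives

$$\zeta_t\mu_t\le|d_t|-\theta_t/T .\tag{27}$$

For $t<\hat\tau$ this uses $\hat v_t=\hat q_t$ and the monotonicity of $\theta_t$. For $t=\hat\tau$ it uses $Z_t-\hat q_t(X_t)\ge\theta_t$, and for $t>\hat\tau$ it uses $\hat v_t\ge\hat q_t$. Moreover $W=Z_{\hat\tau}$, (2) and (11) imply

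$$V-B\le\mathbf EW\le V.\tag{28}$$

a) By (11) and (27),

$$B\le\sum_t\mathbf E|d_t|+\frac T{\sqrt m}\le2\sum_t\int|\hat q_{n,t}-q_t|\,d\mathbf P_{X_t}+\frac T{\sqrt m}\to0\quad\text{in probability}.$$

Lemma 3, with $\beta$ arbitrary, gives $(U_n-V)_+\to0$ in probability. From $U_n\ge\bar W$ and (28) we get $(V-U_n)_+\to0$ in probability. The converse follows from the second bound in Theorem 2, applied to a subsequence with bounded budgets.

b) Put $D=\min_{t<T}\Delta_t$ and $x=\max\{6Te_n,m^{-1/2}\}$. Almost surely $|d_t|\le2e_n$ and $\theta_t\ge D-e_n$.

On $\{D\le x\}$, which has probability at most $TCx$, each integrand in $B$ is at most $2x$. On $\{D>x\}$, (27) gives $\zeta_t\mu_t\le-D/(2T)$ at dates which are not idle, so by (11) each integrand is at most $T/(mD)$. Using (6) and integration by parts, we find

$$B\le2T^2Cx^2+\frac{T^2}m\,\mathbf E\{D^{-1}1_{\{D>m^{-1/2}\}}\}\le c\,\Big(e_n^2+\frac{\log m}m\Big).$$

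The assertion follows from Lemma 3 and (28). □

## 6 Conclusion

For atomless Markov models in which foresight has positive value, the best distribution-free upper bound with $m$ inner samples exceeds the price by the order of $G(1/m)$. The same estimate attains this order in all such models, given enough paths. In regular models the optimal excess is of order $(\log m)/m$, and we have found its constant.

The lower bounds concern procedures which know the model only through simulation and are valid for all Markov models. They do not apply when additional structure, such as a driving Brownian motion, may be assumed. The number of training paths needed in Theorem 1 depends on the model and may be very large, and the exact constant in Theorem 3 is attained with a model-dependent certificate. The regression-based certificate (4) is the one intended for computation. We have not tested it numerically.
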